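# The Price of One-sided Clustering: Negative Mining-aware Mini-batching Can Unlearn a Siamese Encoder on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

NGAME trains a Siamese encoder on mini-batches formed by clustering the current data point embeddings. Its authors gave a stationarity bound with an error term and suggested that better embeddings and better negatives might reinforce each other. This paper shows that the opposite can happen, and measures by how much. We compute the mean update exactly for Gaussian token sequences and an encoder that learns $n$ pooling weights. When the encoder's range is narrow enough that every in-batch triplet is active, the update is a power iteration for a non-symmetric matrix. In this regime, and in the small-step limit, every clustering rule whose batch-mates have mean cosine $\kappa>0$ fails on some task. Random batching reaches precision arbitrarily close to 1 on that task, while NGAME converges to chance from every initialization, including the optimal one. The worst-case increase in the angle between data points and their labels is $\min\{\pi,\frac{2\beta}{\pi}\ln n\}\pm7\beta$, where $\beta=\kappa/(2-\kappa)$. Clustering the labels in half of the rounds removes this loss. Without the narrowness assumption, NGAME can still cycle forever, at every margin and mining radius.

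## 1 Introduction

**Overview**: Extreme classifiers cannot afford to compare every data point with every label, so they train on a few hard negatives. The NGAME method of Dahiya et al. [1] obtains these almost for free. It clusters the data points by their current embeddings, forms mini-batches from clusters, and lets each data point use the positives of its batch-mates as negatives. The clustering is refreshed as the encoder changes.

**Existing Guarantees**: Two results support the method. The first bounds the fraction of missed hard negatives in terms of an embedding error $\epsilon_1$ and a clustering error $\epsilon_2$. The second says that some iterate is stationary up to a term proportional to this bound. The paper closes by hoping for a "virtuous cycle" in which training improves the embedding, the embedding improves the negatives, and stronger convergence results follow. We ask how much stronger such results can be.

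**One-sided Clustering**: NGAME clusters data points and leaves labels unclustered. Within a tight cluster, a label is pulled towards its own data point and pushed away from nearly identical ones. These forces cancel, whereas the forces on the data points do not. Clustering thus acts as a stop-gradient on the label side. Since the two sides share their parameters, the remaining update need not be the gradient of any function.

**Our Contributions**: All results concern encoder training on the Gaussian tasks and pooling encoder of Section 3, with the clustering refreshed at every step. Items 2, 3 and 5 assume a *narrow* encoder, for which every in-batch triplet is mined and violates the margin.

1. The mean update is computed exactly for every margin, mining radius and clustering rule (Theorem 1).
2. Every rule with $\kappa>0$ has a task on which small-step training takes a nearly perfect encoder to chance level (Theorem 2).
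3. The worst-case damage is determined up to an additive $7\beta$, for all $n$ and $\kappa$ (Theorem 3). A symmetric variant of NGAME suffers none (Corollary 2).
4. For encoders that need not be narrow, every rule with $\kappa>0$ can cycle. In high dimension and without a mining threshold, tight clusters still drive the correlation between data points and labels close to zero (Theorem 4).
5. With tight, linearly separated clusters, unlearning also occurs under full-batch descent on a large fixed training set, which is the setting analysed in [1] (Theorem 5).

## 2 Related Work

**Mini-batch Construction**: ANCE [2] retrieves hard negatives from an index. TAS [3] and Merrick [4] cluster fixed embeddings, and B3 [5] partitions a graph supplied by a teacher model. Morris and Rush [6] cluster fixed query and document embeddings symmetrically, and our repair is in the same spirit. Cho et al. [7] analyse the selection of high-loss batches. Hard mining has long been known to risk collapsing all embeddings to a point [8]. The failure studied here is different, since our embeddings always remain uniformly spread over the encoder's range. We know of no earlier lower bound for the dynamics created by re-clustering.

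**Stop-gradient Dynamics**: The closest results come from reinforcement learning. Le Lan et al. [9] show that the rest points of temporal difference representation learning are invariant subspaces of a non-symmetric matrix, and that learning can rotate forever. Tang et al. [10] study related self-predictive dynamics. In those works the stop-gradient is inserted by design, whereas here it arises from the choice of batches. Training on a distribution that depends on the model is also the subject of performative prediction [11].

**Non-normal Matrices**: Kahan [12] found that the Hermitian and skew-Hermitian parts of a triangular matrix can differ in norm by a factor of order $\ln n$. The constant $2/\pi$ is due to Mathias [13]. In our notation these results concern numerical ranges confined to a strip. Theorem 3 needs the corresponding law for an ellipse, which is linear in the angle and so remains accurate for nearly perfect encoders. Reducing such questions to scalar polynomials is an idea used by Haagerup and de la Harpe [14]. The matrix in Section 5 is that of the Hatano–Nelson model [15].

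## 3 NGAME with a Pooling Encoder

**Notation**: For a unit vector $w$, let $P_w=I-ww^\top$. Write $M_\pm=(M\pm M^\top)/2$. The margin $\gamma>0$ and the mining radius $r>0$ are as in [1]. Throughout, $D\ge3$.

**Data**: A data point $X$ and its positive label $Z$ are $D\times n$ matrices whose columns are token vectors. The rows of $(X,Z)$ are independent centred Gaussians with covariance
$$\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}.$$
A *task* is a real $n\times n$ matrix $M$ with $\|M\|\le1$ and $|\theta^\top M\theta|<1$ for all unit $\theta$. In the *shift task* $M=J$, where $J_{k+1,k}=1$ and all other entries vanish. Its data point consists of tokens $1,\dots,n$ of an i.i.d. sequence, and its label of tokens $2,\dots,n+1$.

**Architecture**: The shared encoder is a normalized weighted bag of embeddings. Its parameter is a unit vector $\theta\in\mathbb R^n$, and it has a fixed aperture $\sigma\in(0,1]$:
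$$\mathcal E_\theta(X)=\Big(\sqrt{1-\sigma^2},\ \sigma\frac{X\theta}{\|X\theta\|}\Big).$$
The case $\sigma=1$ is ordinary normalization. Put $u=X\theta/\|X\theta\|$ and $v=Z\theta/\|Z\theta\|$. Each is uniform on the sphere, and their joint law depends only on the *alignment*
$$\rho(\theta)=\theta^\top M\theta,$$
which is the correlation between $X\theta$ and $Z\theta$. We call $\arccos\rho$ the angle between data points and labels. The best alignment is $\rho^*=\lambda_{\max}(M_+)$.

Suppose the positive label competes with $L-1$ independent labels, with $D$ and $L$ fixed. Then precision@1 tends to 1 as $\rho\to1$. At $\rho=0$ the vectors $u$ and $v$ are independent, so precision@1 is exactly $1/L$.

**Training**: A *batching rule* is a possibly randomized map from $(u_1,\dots,u_N)$ to partitions of $[N]$ into batches of size $S\ge2$. This includes any balanced clustering followed by any merging of clusters. One round proceeds as follows.

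1. Draw $N$ fresh pairs $(X_i,Z_i)$ and apply the rule.
2. For each ordered pair $i\ne j$ of batch-mates with $\|\mathcal E_\theta(X_i)-\mathcal E_\theta(Z_j)\|\le r$, incur the loss
$$[\mathcal E_\theta(X_i)^\top\mathcal E_\theta(Z_j)-\mathcal E_\theta(X_i)^\top\mathcal E_\theta(Z_i)+\gamma]_+.$$
3. Let $\hat g$ be minus the gradient of the total loss divided by $N(S-1)$, with the batches and mined pairs held fixed. Replace $\theta$ by $(\theta+\eta\hat g)/\|\theta+\eta\hat g\|$.

The *mean update* is $g(\theta)=\mathbb E\hat g$, and the *flow* is $\dot\theta=g(\theta)$. *Random batching* is the rule that picks a uniform partition independently of the data.

**Narrow Encoders**: The encoder is *narrow* if $2\sigma\le r$ and $2\sigma^2<\gamma$. Narrow encoders exist for all $\gamma$ and $r$. For them every in-batch label is mined and every hinge is active. They also have embedding error $\epsilon_1=0$ at every $\theta$, since all embeddings lie within distance $r$ of each other.

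**The Implicit Stop-gradient**: Let $\partial$ denote the derivative in a tangent direction $e\perp\theta$. Let $\bar u_i,\bar v_i$ be the means over the batch containing $i$. For a narrow encoder, summing the loss over batch-mates gives
$$e^\top\hat g=\frac{\sigma^2S}{S-1}\cdot\frac1N\sum_{i=1}^N\Big[\langle v_i-\bar v_i,\partial u_i\rangle+\langle u_i-\bar u_i,\partial v_i\rangle\Big].\tag{1}$$
Tight clusters make $u_i-\bar u_i$ small. They therefore suppress the second term, which is the gradient through the labels.

## 4 Theoretical Analysis

All proofs are in Appendix A. One number summarizes the effect of a batching rule.

**Definition 1 (Tightness).** The tightness of a rule is $\kappa=\mathbb E\langle u_i,u_j\rangle$, where $(i,j)$ is a uniformly random ordered pair of distinct batch-mates. Put $\beta=\kappa/(2-\kappa)$.

The tightness does not depend on $\theta$ or $M$, and $\kappa<1$. Random batching has $\kappa=0$. When batches are clusters, $1-\kappa$ is proportional to the expected $k$-means cost, so better clustering means larger $\kappa$.

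**Theorem 1 (Update Identity).** *For all $\gamma,r,\sigma$ and every rule, there are smooth functions $c_1>0$ and $c_2$ on $(-1,1)$ such that, for every task,*
$$g(\theta)=\sigma^2P_\theta\big(c_1(\rho)M+c_2(\rho)M^\top\big)\theta .$$
*Random batching has $c_2=c_1$. For a narrow encoder, $c_1=c$ does not depend on the rule and $c_2=(1-\kappa)c$. Hence*
$$g(\theta)=\sigma^2(2-\kappa)\,c(\rho)\,P_\theta B\theta,\qquad B=M_++\beta M_-.$$

For a narrow encoder the flow is therefore $\theta=y/\|y\|$ with $y(s)=e^{sB}\theta_0$. The clock $s$ runs at a speed bounded above and below by positive constants. Since $M_-$ is skew-symmetric,
$$\frac{d}{ds}\ln\|y\|=\theta^\top B\theta=\rho(\theta).\tag{2}$$
So from almost every start, the long-run average of the alignment in this clock is
$$\rho^{\rm NG}=\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }B\}\le\rho^*.$$
Random batching has $B=M_+$ and attains $\rho^*$. The next theorem shows that any positive tightness can destroy this.

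**Definition 2 ($\delta$-misalignment).** Iterates $\theta_0,\theta_1,\dots$ are $\delta$-misaligned if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big[|\rho(\theta_t)|>\delta\big]\le\delta.$$

**Theorem 2 (Unlearning).** *Fix a narrow encoder, a rule with $\kappa>0$, and $\epsilon>0$. There is a task with $\rho^*\ge1-\epsilon$ on which the following hold.*

1. *The flow of random batching converges from almost every start to an encoder of alignment $\rho^*$.*
2. *The flow of the rule converges from every start to an encoder of alignment $0$. The gradient of $\rho$ does not vanish there.*
3. *For every $\delta>0$ and all small enough $\eta$, the stochastic iterates of the rule are $\delta$-misaligned from every start.*

The task in Theorem 2 needs more tokens as the clustering gets looser. Our main result gives the exact trade-off.

**Theorem 3 (The Price of One-sided Clustering).** *For a narrow encoder, every $\kappa\in(0,1)$ and every $n\ge1$,*
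$$\left|\ \sup_M\big(\arccos\rho^{\rm NG}-\arccos\rho^*\big)-\min\Big\{\pi,\frac{2\beta}{\pi}\ln n\Big\}\right|\le7\beta,$$
*where the supremum is over tasks with $n$ tokens. On the tasks that give the lower bound, the alignment converges to $\rho^{\rm NG}$ from every start.*

**Corollary 1.** *Consider narrow encoders and let $\kappa\to0$. Tasks with $\rho^*\to1$ and $\rho^{\rm NG}\le0$ need $\ln n\ge(\pi^2/2-o(1))/\kappa$. Such tasks exist with $\ln n=(\pi^2/2+o(1))/\kappa$.*

The damage comes entirely from treating the two sides differently.

**Corollary 2 (Two-sided Clustering).** *For a narrow encoder, apply the rule to $(v_1,\dots,v_N)$ instead of $(u_1,\dots,u_N)$ in a random half of the rounds. The mean update becomes $\sigma^2(2-\kappa)c(\rho)P_\theta M_+\theta$. On every task, the flow then converges from almost every start to an encoder of alignment $\rho^*$.*

The remaining two theorems show that neither narrowness nor fresh sampling is the cause of the failure.

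**Theorem 4 (General Aperture).**

1. *For all $\gamma,r,\sigma$ and every rule with $\kappa>0$, there is a task with $n=2$ on which the flow is periodic and has no rest point. It visits the worst encoder in every period.*
2. *Let $\sigma=1$ and $r=2$, and fix $\gamma,\delta>0$ and $n\ge2$. There are $D_0$ and $\kappa_0<1$ with the following property. On the shift task, for $D\ge D_0$, every rule with $\kappa\ge\kappa_0$ and all small enough $\eta$, the iterates are $\delta$-misaligned from every start.*

By part 1, no objective, however smoothed, decreases strictly along all non-constant NGAME trajectories. Part 2 concerns alignment only, since $D_0$ grows as $\delta$ shrinks.

**Theorem 5 (Full-batch Descent on a Fixed Training Set).** *Fix a narrow encoder, the shift task with $n\ge2$ and $D\ge n+2$, and $\delta>0$. There is $\kappa_0<1$ such that, for every $K$, the following holds with probability tending to 1 over a training set of $N=KS$ independent pairs, as $S\to\infty$.*

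*Suppose every step uses the whole training set, split into $K$ clusters of size $S$. Suppose that, in the current embeddings $u_i$, any two clusters are weakly separated by a hyperplane and the mean cosine of batch-mates is at least $\kappa_0$. Then for all small enough $\eta$, the iterates are $\delta$-misaligned from every start.*

Balanced hierarchical 2-means splits by hyperplanes. Clusterings that meet both conditions exist when $K$ is a large power of two. For example, one can make median splits while cycling through the coordinates, since each pass halves the mean side length of the cells.

On this training set the loss is smooth in $\theta$ with bounded gradients, and $\epsilon_1=0$. For $r\le1/2$, the clustering error can also be made arbitrarily small. Take $G$ copies of the set, give each its own axis in place of the first coordinate of $\mathcal E_\theta$, and cluster all copies identically. Points in different copies are more than $2r$ apart, so $\epsilon_2\le1/G$, and the trajectory is unchanged.

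This does not contradict the statements in [1], which bound a gradient by an error term. It shows that small $\epsilon_1$ and $\epsilon_2$ cannot yield a guarantee on the quality of the learnt encoder.

## 5 A Worked Example

We ran no experiments, but the shift task can be solved in closed form. It has $\rho^*=\cos\frac{\pi}{n+1}$. For a narrow encoder, $(2-\kappa)B=J+(1-\kappa)J^\top$ is tridiagonal, with eigenvalues $2\sqrt{1-\kappa}\cos\frac{j\pi}{n+1}$ for $j=1,\dots,n$. From almost every start, the flow converges to alignment
$$\rho^{\rm NG}=\frac{2\sqrt{1-\kappa}}{2-\kappa}\,\rho^*.$$
For $n=32$ this gives:

| Tightness $\kappa$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Final alignment | 0.995 | 0.939 | 0.572 | 0.197 |

Every improvement in the clustering makes the encoder worse. Random batching spreads the weights across the window, so a data point and its label overlap almost entirely. Tight clustering moves the weights to the last token of the label, which is the one token that the data point does not contain.

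## 6 Conclusions and Future Work

On Gaussian tasks with a narrow pooling encoder, re-clustering only the data points can cost an angle of about $\frac{2\beta}{\pi}\ln n$, and no more. A general convergence theory for NGAME therefore needs a further assumption, such as symmetry between data points and labels, or a change to the algorithm, such as two-sided clustering.

These are worst-case results for small steps of plain gradient descent. The step sizes that our proofs require can be very small, and we make no claim about transformers, Adam or the later classifier stage. The model also does not capture the benefits of hard negatives observed in [1]. It would be useful to compare the two terms of (1) on real data and to test two-sided clustering there.

## Appendix A: Theoretical Analysis and Full Proofs

### A.1 Proof of Theorem 1: The Mean Update is a Power Iteration

Let $a=X\theta$, $b=Z\theta$, $q=\langle u,v\rangle$ and $R=\|a\|/\|b\|$. Rotation invariance and the symmetry between $a$ and $b$ give two facts.

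- The pair $(q,R)$ is independent of $u$ and has the same law as $(q,1/R)$.
- Given $(u,q,R)$, the vector $v-qu$ is uniform on a centred sphere in $u^\perp$. The same holds with $u$ and $v$ exchanged.

The rule sees only the $u_k$. So, conditionally on all the $u_k$ and on the batches, these facts hold independently for each index. Writing $a$ as $\rho b$ plus independent noise also gives
$$\mathbb ER^2=\rho^2+(1-\rho^2)\frac{D}{D-2}\le3.$$

Let $(i,j)$ be a random ordered pair of batch-mates. Let $\psi\in\{0,1\}$ indicate that its triplet is mined and active. Then $\psi$ is a function of $q_i$ and $q'=\langle u_i,v_j\rangle$ only. For $e\perp\theta$,
$$e^\top g=\sigma^2\,\mathbb E\,\psi\big[\langle v_i-v_j,\partial u_i\rangle+\langle u_i,\partial v_i-\partial v_j\rangle\big],$$
where $\partial u=P_uXe/\|a\|$ and $\partial v=P_vZe/\|b\|$.

**Step 1: Gaussian regression.** The vector $Xe$ is uncorrelated with $a$, and each of its coordinates has covariance $e^\top M\theta$ with the same coordinate of $b$. Hence
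$$\mathbb E[Xe\mid a,b]=e^\top M\theta\,\frac{b-\rho a}{1-\rho^2},\qquad \mathbb E[Ze\mid a,b]=e^\top M^\top\theta\,\frac{a-\rho b}{1-\rho^2}.$$
Substituting gives the stated form of $g$, with
$$(1-\rho^2)c_1=\mathbb E\,\psi R_i^{-1}\langle v_i-v_j,\,v_i-q_iu_i\rangle,$$
$$(1-\rho^2)c_2=\mathbb E\,\psi\big[R_i(1-q_i^2)-R_j\langle u_i,\,u_j-q_jv_j\rangle\big].$$

**Step 2: Simplification.** In $c_1$, the term containing $v_j$ has mean zero by the second fact. By the first fact we may replace $R_i^{-1}$ by $R_i$. Thus
$$(1-\rho^2)c_1=\mathbb E\,\psi R_i(1-q_i^2),\qquad(1-\rho^2)(c_1-c_2)=\mathbb E\,\psi R_j\langle u_i,\,u_j-q_jv_j\rangle.\tag{3}$$
With positive probability $v_j$ is so close to $u_i$ that $\psi=1$, so $c_1>0$.

In (3), $\rho$ enters the expectations only through the Gaussian densities of $b_i$ given $a_i$ and of $b_j$ given $a_j$. The integrands are square integrable. Differentiating under the integral shows that $c_1$ and $c_2$ are smooth.

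**Step 3: The two special cases.** Under random batching, sample $j$ is independent of sample $i$. Then $u_j-q_jv_j$ has mean zero given $(u_i,v_i,v_j,q_j,R_j)$, so $c_1=c_2$.

For a narrow encoder $\psi\equiv1$, so $c_1$ equals
$$c(\rho):=\frac{\mathbb E[R(1-q^2)]}{1-\rho^2}.$$
Given all the $u_k$ and the pair $(i,j)$, the mean of $R_j(u_j-q_jv_j)$ is $(1-\rho^2)c\,u_j$. Therefore $c_1-c_2=\kappa c$. Finally, $M+(1-\kappa)M^\top=(2-\kappa)B$. ∎

We record a moment bound for later use. We have
$$\|\hat g\|\le\frac2N\sum_i\Big(\frac{\|X_iP_\theta\|}{\|a_i\|}+\frac{\|Z_iP_\theta\|}{\|b_i\|}\Big).$$
Each numerator is independent of its denominator, and $D\ge3$. Hence $\mathbb E\|\hat g\|^2$ is bounded uniformly in $\theta$.

**Proof of Corollary 2.** Expression (1) is symmetric under exchanging $X$ and $Z$, and this exchange replaces $M$ by $M^\top$. A round that clusters labels therefore has $M_+-\beta M_-$ in place of $B$. Averaging the two kinds of round leaves $M_+$. ∎

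### A.2 Proof of Theorem 2: Clustering Unlearns the Optimal Encoder

**Step 1: A family of tasks.** Put $k=\frac2\pi\operatorname{artanh}\beta$ and fix $\phi_0\in[0,\pi]$. For $0<|\omega|<\pi$ define
$$h(\omega)=\phi_0+k\ln\big|\tan\tfrac\omega2\big|,\qquad m(\omega)=\cos h(\omega)+i\operatorname{sgn}(\omega)\sin h(\omega).$$
Let $M$ be the $n\times n$ Toeplitz matrix $M_{jl}=\hat m(j-l)$ of Fourier coefficients of $m$. It is real because $m(-\omega)=\overline{m(\omega)}$, and $\|M\|\le1$ because $|m|=1$. For $x\in\mathbb C^n$,
$$x^*M_+x=\frac1{2\pi}\int_{-\pi}^{\pi}\cos h(\omega)\,\Big|\sum_lx_le^{il\omega}\Big|^2d\omega.\tag{4}$$
Since $|\cos h|<1$ almost everywhere, $M$ is a task.

The matrix $B$ is Toeplitz with symbol $\cos h+i\beta\operatorname{sgn}(\omega)\sin h$. Consider the bounded analytic function on the unit disc
$$f(\zeta)=\sqrt{1-\beta^2}\,\cos\Big(\phi_0-k\log\frac{1+\zeta}{1-\zeta}\Big).$$
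At $\zeta=e^{i\omega}$ we have $\frac{1+\zeta}{1-\zeta}=i\cot\frac\omega2$. The argument of the cosine is then $h(\omega)-i\operatorname{sgn}(\omega)\operatorname{artanh}\beta$. Expanding the cosine shows that $f(e^{i\omega})$ is exactly the symbol of $B$.

Hence $B$ is lower triangular. Its diagonal and subdiagonal entries are
$$f(0)=\sqrt{1-\beta^2}\cos\phi_0,\qquad f'(0)=2k\sqrt{1-\beta^2}\sin\phi_0.\tag{5}$$
Now $e^{sB}\theta_0$ is $e^{sf(0)}$ times a polynomial in $s$ whose leading coefficient is an eigenvector of $B$. So the flow converges from every start to an eigenvector, and its alignment converges to $f(0)=\rho^{\rm NG}$.

**Step 2: The two flows.** Take $\phi_0=\pi/2$, and choose $\omega_0\in(0,\pi)$ with $h(\omega_0)=0$. With $x_l=e^{-il\omega_0}/\sqrt n$, expression (4) is the Fejér mean of $\cos h$ at $\omega_0$. It tends to 1 as $n\to\infty$, so $\rho^*\ge1-\epsilon$ for some $n\ge2$.

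Random batching follows $e^{sM_+}\theta_0$, whose direction converges to a top eigenvector from almost every start. This proves part 1.

By (5), $B$ is nilpotent and its kernel is spanned by the last basis vector $e_n$. The flow of the rule therefore converges to $\pm e_n$, where $\rho=0$. The gradient of $\rho$ at $e_n$ is $(B+B^\top)e_n$, whose entry $n-1$ is $f'(0)\ne0$. This proves part 2.

**Step 3: The iterates.** Part 3 follows from Lemma 2 with $g_0=g$, using the moment bound in Section A.1. ∎

### A.3 Proof of Theorem 3: Matching Bounds on the Angle

**Step 1: Lower bound.** Use the tasks of Section A.2. For $\ell\le n$, let $\theta$ have its first $\ell$ entries equal to $\ell^{-1/2}$ and the rest zero. By (4), $\rho(\theta)=\mathbb E\cos h(\omega)$, where $\omega$ has the Fejér density
$$\frac1{2\pi}\cdot\frac{\sin^2(\ell\omega/2)}{\ell\sin^2(\omega/2)}\le\frac1{2\pi}\min\Big\{\ell,\frac1{\ell\sin^2(\omega/2)}\Big\}.$$
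The variable $x=\ell\tan(\omega/2)$ thus has density at most $\frac1\pi\min\{1,x^{-2}\}$. This gives $\mathbb E\ln^2|x|\le8/\pi$. Moreover, $h=\phi_0-k\ln\ell+k\ln|x|$.

For $\phi=\arccos\rho^*$ we have $2\phi^2/\pi^2\le1-\rho^*\le\mathbb Eh^2/2$. Therefore
$$\arccos\rho^*\le\frac\pi2|\phi_0-k\ln\ell|+\sqrt{2\pi}\,k.\tag{6}$$
On the other hand, $\sqrt{1-\beta^2}\cos\phi_0\le\cos(\phi_0-\arcsin\beta)$. By (5),
$$\arccos\rho^{\rm NG}\ge\phi_0-\arcsin\beta.$$

Let $\ell\le n$ be the largest integer with $k\ln\ell\le\pi$, and set $\phi_0=k\ln\ell$. Then $\phi_0\ge\min\{\pi,k\ln n\}-k\ln2$. If $\beta\le1/2$, then $2\beta/\pi\le k\le0.7\beta$ and $\arcsin\beta\le\pi\beta/2$. Hence
$$\arccos\rho^{\rm NG}-\arccos\rho^*\ge\min\Big\{\pi,\frac{2\beta}\pi\ln n\Big\}-4\beta.$$
If $\beta>1/2$, the lower bound in the theorem is negative and holds trivially.

**Step 2: Upper bound.** Let $M$ be any task. For a complex unit vector $x$,
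$$x^*Bx=\operatorname{Re}(x^*Mx)+i\beta\operatorname{Im}(x^*Mx).$$
Since $\|M\|\le1$, this number lies in the ellipse
$$\Omega=\{z:(\operatorname{Re}z)^2+(\operatorname{Im}z)^2/\beta^2\le1\}.$$

Choose an orthonormal basis of $\mathbb C^n$ in which $B$ is an upper triangular matrix $T$. Let $x$ be the coordinate vector of an optimal $\theta$ in this basis, and define
$$F(\zeta)=\sum_{j\le l}\bar x_jT_{jl}x_l\,\zeta^{l-j}.$$
For $|\zeta|=1$, this is the quadratic form of $T$ at the unit vector $(x_l\zeta^l)_l$, so it lies in $\Omega$. By convexity and the maximum principle, $F$ maps the closed disc into $\Omega$.

The polynomial $F$ has degree less than $n$, and $F(1)=\rho^*$. The value $F(0)$ is a convex combination of eigenvalues of $B$, so $\operatorname{Re}F(0)\le\rho^{\rm NG}$. Lemma 1 now gives
$$\arccos\rho^{\rm NG}-\arccos\rho^*\le\frac{2\beta}\pi\ln n+7\beta.$$
The left side is also at most $\pi$. ∎

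**Proof of Corollary 1.** The angle must increase by $\pi/2-o(1)$, and $\beta\sim\kappa/2$. Necessity thus follows from Step 2. For existence, take $\phi_0=\pi/2$ and $n=\ell=\lceil e^{\pi/(2k)}\rceil$ in (5) and (6), noting that $k\sim\kappa/\pi$. ∎

### A.4 Proof of Theorem 4: General Apertures Do Not Help

**Part 1.** We first show that $c_1(0)>c_2(0)$. At $\rho=0$, the vector $v_j$ is uniform and independent of $(u_i,u_j,q_i,R_j)$. Also
$$\langle u_i,u_j-q_jv_j\rangle=\langle u_j,u_i-q'v_j\rangle.$$
Given $(u_i,u_j,q_i,q',R_j)$, this has mean $(1-q'^2)\langle u_i,u_j\rangle$. The three objects $R_j$, $(q_i,q')$ and $(u_i,u_j)$ are independent. So (3) gives
$$c_1(0)-c_2(0)=\kappa\cdot\mathbb ER\cdot\mathbb E[\psi(1-q'^2)]>0.$$

For $0<\mu<1/2$, take
$$M=\begin{pmatrix}\mu&-1/2\\1/2&-\mu\end{pmatrix},\qquad\theta=(\cos\omega,\sin\omega).$$
Then $\rho=\mu\cos2\omega$, and Theorem 1 gives
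$$\dot\omega=\sigma^2\Big[\frac{c_1(\rho)-c_2(\rho)}2-\big(c_1(\rho)+c_2(\rho)\big)\mu\sin2\omega\Big].$$
The functions $c_1,c_2$ are continuous and do not depend on $\mu$. For small $\mu$, the speed $\dot\omega$ is therefore positive everywhere, and $\theta$ goes around the circle forever.

**Part 2.** We show that $c_1\to1$ and $c_2\to0$ as $D\to\infty$ and $\kappa\to1$, uniformly for $|\rho|\le\cos\frac\pi{n+1}$.

By the law of large numbers, $R\to1$ and $q\to\rho$ in probability, uniformly in $\rho$. Together with $\mathbb ER^2\le3$, this gives $c(\rho)\to1$ uniformly.

Since $r=2$, every in-batch label is mined. So $\psi=0$ implies
$$\gamma\le q_i-q'\le q_i-q_j+\|u_i-u_j\|.$$
As $\mathbb E\|u_i-u_j\|^2=2(1-\kappa)$, it follows that $\mathbb P[\psi=0]\to0$ uniformly. Replacing $\psi$ by 1 changes each expectation in (3) by at most $\sqrt{3\,\mathbb P[\psi=0]}$. Hence $c_1-c\to0$ and $c_2-(1-\kappa)c\to0$.

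The mean update thus converges uniformly to $g_0=P_\theta J\theta$. Since $J$ is nilpotent, Lemma 2 applies. ∎

### A.5 Proof of Theorem 5: A Fixed Training Set Behaves in the Same Way

Let $\Gamma(X)=\|X\|_F\|X^+\|_F$, where $X^+$ is the pseudo-inverse. For all unit vectors $e\perp\theta$, we have $\|\partial u\|\le\Gamma(X)$ and $\|\partial v\|\le\Gamma(Z)$.

For $D\ge n+2$, the inverse Wishart mean gives $\mathbb E\|X^+\|_F^2<\infty$. Since $\Gamma$ is scale invariant, it is independent of $\|X\|_F$, and so $\mathbb E\Gamma^2<\infty$.

We split the average in (1) into three terms. Each estimate below holds with probability tending to 1, uniformly over $\theta$, $e$ and the allowed clusterings.

**Step 1: The label term.** The average of $\|u_i-\bar u_i\|^2$ is at most $1-\kappa_0$. By the Cauchy–Schwarz inequality,
$$\Big|\frac1N\sum_i\langle u_i-\bar u_i,\partial v_i\rangle\Big|\le\sqrt{(1-\kappa_0)(\mathbb E\Gamma^2+1)}.$$

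**Step 2: The positive term.** The function $\langle v,\partial u\rangle$ is continuous in $(\theta,e)$ on a compact set and has the integrable envelope $\Gamma(X)$. The uniform law of large numbers and Section A.1 give
$$\frac1N\sum_i\langle v_i,\partial u_i\rangle=\mathbb E\langle v,\partial u\rangle+o(1)=c(\rho)\,e^\top J\theta+o(1).$$

**Step 3: The negative term.** Each cluster lies in an intersection $Q$ of fewer than $K$ closed halfspaces. It also contains every training point in the intersection $Q^\circ$ of the corresponding open halfspaces.

As $\theta$ and $Q$ vary, the events $\{u\in Q\}$ and $\{u\in Q\setminus Q^\circ\}$ are semi-algebraic in $X$ with bounded complexity. They therefore form classes of finite VC dimension. A product of Glivenko–Cantelli classes that has an integrable envelope is again Glivenko–Cantelli [16]. So the empirical means of
$$\partial u\cdot\mathbf 1[u\in Q]\qquad\text{and}\qquad\Gamma(X)\cdot\mathbf 1[u\in Q\setminus Q^\circ]$$
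converge uniformly to their expectations.

The first expectation is zero because $Xe$ is centred and independent of $a$. The second is zero because $u$ has a density on the sphere. Hence $\frac1N\sum\partial u_i=o(1)$ over each of the $K$ clusters. Since $\bar v_i$ is constant on each cluster and has norm at most 1,
$$\frac1N\sum_i\langle\bar v_i,\partial u_i\rangle=o(1).$$

**Step 4: Conclusion.** Put $g_0=\sigma^2c(\rho)P_\theta J\theta$. The three estimates give
$$\|\hat g-g_0\|\le2\sqrt{(1-\kappa_0)(\mathbb E\Gamma^2+1)}+o(1).$$
On the fixed training set, $\|\hat g\|$ is bounded. Choose $\kappa_0$ so that the first term on the right is at most half of the $\delta'$ in Lemma 2, and apply that lemma. ∎

### A.6 Supporting Results

**Lemma 1 (Polynomials into an Ellipse).** *Let $0<\beta<1$. If a polynomial $F$ of degree at most $n$ maps the closed unit disc into $\Omega$, then*
$$\big|\arccos\operatorname{Re}F(0)-\arccos\operatorname{Re}F(1)\big|\le\frac{2\beta}\pi\ln n+7\beta.$$

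*Proof.* We may assume that $F$ is not constant, so it maps the open disc into the interior of $\Omega$. For $\zeta\in[0,1]$, put $p(\zeta)=\operatorname{Re}F(\zeta)$ and $\phi(\zeta)=\arccos p(\zeta)$. We bound the change in $\phi$ separately on two intervals.

*The interval $[0,1-1/n]$.* We claim that
$$(1-\zeta^2)|F'(\zeta)|\le\frac{4\beta}\pi\sqrt{1-p(\zeta)^2}.\tag{7}$$
Fix $\zeta$ and suppose first that $p=p(\zeta)>0$. The tangents to $\Omega$ at the two boundary points with real part $p$ meet at $1/p$. They enclose $\Omega$ in a wedge of half-angle $\alpha<\pi/2$, where $\tan\alpha=\beta p/\sqrt{1-p^2}$.

The function $H=(1/p-F)^{\pi/(2\alpha)}$ therefore has positive real part on the disc. The Schwarz–Pick inequality gives $(1-\zeta^2)|H'(\zeta)|\le2\operatorname{Re}H(\zeta)$. Writing $1/p-F(\zeta)=d\,e^{i\chi}$ with $|\chi|<\alpha$, this becomes
$$(1-\zeta^2)|F'(\zeta)|\le\frac{4\alpha}\pi d\cos\frac{\pi\chi}{2\alpha}\le\frac{4\alpha}\pi d\cos\chi=\frac{4\alpha}\pi\cdot\frac{1-p^2}p.$$
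Now $\alpha\le\tan\alpha$ gives (7). The case $p<0$ is symmetric. For $p=0$, use $H=\exp(\pi F/(2\beta))$ instead.

By (7), $|\phi'|\le\frac{4\beta}{\pi(1-\zeta^2)}$. Integrating,
$$|\phi(0)-\phi(1-1/n)|\le\frac{2\beta}\pi\ln(2n).$$

*The interval $[1-1/n,1]$.* We use the following form of Laguerre's theorem: for $|\zeta|<1$ and $|w|\le1$,
$$F(\zeta)+\frac{w-\zeta}nF'(\zeta)\in\Omega.\tag{8}$$
To see this, let $w\ne\zeta$ and $z_0\notin\Omega$. The roots $z_1,\dots,z_n$ of $F-z_0$ lie outside the closed unit disc, where we count missing roots as $\infty$. The left side of (8), minus $z_0$, equals
$$(F(\zeta)-z_0)\cdot\frac1n\sum_j\frac{w-z_j}{\zeta-z_j}.$$
The map $z\mapsto(w-z)/(\zeta-z)$ sends the exterior of the closed unit disc, including $\infty$, onto an open disc that does not contain 0. The average is therefore non-zero, which proves (8).

By (8), $\Omega$ contains a disc of radius $d=|F'(\zeta)|/n$ whose centre has real part $p_0$ with $|p_0-p|\le d$. Comparing vertical chords gives
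$$d^2\le\beta^2(1-p_0^2)\le\beta^2(1-p^2+2d).$$
Hence $d\le\beta\sin\phi+2\beta^2$, and so $|\phi'|\le3n\beta$ wherever $\sin\phi\ge\beta$.

Clamp $\phi$ to the interval $[\arcsin\beta,\pi-\arcsin\beta]$. The clamped function is $3n\beta$-Lipschitz and differs from $\phi$ by at most $\pi\beta/2$. Therefore
$$|\phi(1-1/n)-\phi(1)|\le(3+\pi)\beta.$$
Adding the two bounds proves the lemma, since $\frac2\pi\ln2+3+\pi<7$. ∎

**Lemma 2 (Stability of Nilpotent Flows).** *Let $B$ be a real nilpotent $n\times n$ matrix, and let $\rho(\theta)=\theta^\top B\theta$. Let $g_0(\theta)=\lambda(\theta)P_\theta B\theta$, with $\lambda$ smooth and positive on the unit sphere. For every $\delta>0$ there is $\delta'>0$ such that the following holds for every $V$ and all $\eta<\eta_0(V)$.*

*Suppose $\theta_{t+1}=(\theta_t+\eta\hat g_t)/\|\theta_t+\eta\hat g_t\|$ with $\hat g_t\perp\theta_t$, and suppose that*
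$$\big\|\mathbb E[\hat g_t\mid\text{past}]-g_0(\theta_t)\big\|\le\delta',\qquad\mathbb E\big[\|\hat g_t\|^2\mid\text{past}\big]\le V.$$
*Then the iterates are $\delta$-misaligned.*

*Proof.* First consider the flow of $g_0$ from any start. The function $\|e^{sB}\theta_0\|^2$ is a positive polynomial in $s$, with at most $2n-2$ complex roots $z_j$. By (2),
$$\rho=\frac12\sum_j\frac1{s-z_j}.$$
So $|\rho|\le\delta/2$ unless $s$ is within $2n/\delta$ of some $\operatorname{Re}z_j$.

In the time of the flow, the exceptional set is covered by at most $2n$ intervals, each of length at most $4n/(\delta\min\lambda)$. Put $T_0=32n^2/(\delta^2\min\lambda)$. For small $\eta$, at most a $\delta/2$ fraction of the first $\lceil T_0/\eta\rceil$ multiples of $\eta$ are exceptional. This holds uniformly in the start.

Now divide the iterations into windows of $\lceil T_0/\eta\rceil$ steps, with $\eta\le1$. Condition on the beginning of a window, and let $\theta(\cdot)$ be the flow started at that iterate. Over the window, the iterates accumulate four errors relative to the flow:

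- The bias contributes at most $\delta'(T_0+1)$.
- The martingale noise has $L^2$ norm at most $\sqrt{\eta V(T_0+1)}$.
- Normalization moves each iterate by at most $\eta^2\|\hat g_t\|^2/2$, for an expected total of $O(\eta)$.
- Time discretization contributes $O(\eta)$.

Let $\Lambda$ be a Lipschitz constant of $g_0$. Counting $t$ from the beginning of the window, Grönwall's inequality gives
$$\mathbb E\|\theta_t-\theta(t\eta)\|\le e^{\Lambda(T_0+1)}\big(\delta'(T_0+1)+O(\sqrt\eta)\big).$$
The function $\rho$ is Lipschitz. Choose first $\delta'$ and then $\eta$ small. By Markov's inequality, $|\rho(\theta_t)-\rho(\theta(t\eta))|>\delta/2$ then has probability at most $\delta/2$ at each step.

In every window, the expected fraction of steps with $|\rho(\theta_t)|>\delta$ is therefore at most $\delta$. Averaging over the windows completes the proof. ∎
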